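# Does Tensor Factorization Need Gradient Descent to Generalize? A Formula for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume hypothesis asserts that an overparameterized model generalizes even when it is trained by Guess & Check (G&C), i.e., by sampling weights until they fit the data. Alexander et al. (2025) analyzed very wide and very deep matrix factorizations, and asked when the hypothesis holds in tensor factorization. We answer this question for every architecture formed by contracting independent Gaussian weight tensors, with arbitrary wiring and dimensions. We associate with each architecture an explicit number $n_*$, defined through partitions of its weight tensors. For a fixed number of weight tensors, G&C performs at chance below a constant multiple of $n_*$ samples, and recovers any ground truth with bounded factors above another constant multiple. The result covers tensor sensing, tensor completion, and regression with multiplicative networks. It shows that the price of width $k$ depends strongly on the wiring: it is nearly $k$ for tensor trains, but only $k^{1/N}$ for CP factorization of order $N$. For $N\geq3$ we also prove that G&C can need polynomially fewer samples than gradient descent initialized from the same prior.

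## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and most explanations of its generalization rest on the way gradient descent chooses among them. The *volume hypothesis* [5, 17] offers a different explanation: most weight settings that fit the data already generalize. If so, gradient descent could be replaced by *Guess & Check* (G&C), which samples weights from a prior until the training loss is small.

Alexander, Slutzky, Ran-Milo and Cohen [1] examined this possibility in matrix factorization. They showed that G&C degrades to chance as width tends to infinity, and that it recovers a rank one matrix as depth tends to infinity. They identified *tensor factorization* as the next milestone, since it describes convolutional and recurrent networks with multiplicative non-linearities [7, 13, 18].

Tensor factorization is a large family of models. It includes the CP, Tucker, tensor train and hierarchical formats, deep versions of each, and networks with cycles. Depth and width alone do not describe such a model. A satisfactory answer should take the wiring and dimensions of an architecture, and return the number of samples at which the volume hypothesis starts to hold.

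Our first contribution is such an answer. The number is

$$
n_*=\max_{U}\ \min_{\Pi}\ \operatorname{cost}(\Pi)^{1/|\Pi|}.
$$

Here $U$ ranges over sets of weight tensors, and $\Pi$ ranges over partitions of $U$. Among the indices carried only by $U$, the cost multiplies the dimensions of the outputs and of the hidden indices that $\Pi$ cuts. We prove upper and lower bounds that match up to factors independent of all dimensions. The lower bound holds for every ground truth. Its proof reduces an arbitrary architecture to trees, through a packing of spanning trees.

Our second contribution is a comparison with gradient descent. Consider CP factorization of an order $N$ tensor with side length $m$, at the width $m^{N-1}$, which can express every such tensor. G&C recovers a rank one ground truth from $\Theta(m^{2-1/N})$ samples. We prove that gradient descent initialized from the same prior requires $\Omega(m^{(N+1)/2})$ samples. Thus the volume hypothesis can hold while gradient descent fails to generalize.

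### 1.1 Paper Organization

Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 states the results and sketches their proofs. Section 5 lists limitations, and Section 6 concludes. Full proofs appear in the appendices.

## 2 Related Work

Valle-Pérez et al. [24] argued that random networks favor simple functions. Chiang et al. [5] found experimentally that G&C can generalize about as well as gradient descent, while Peleg and Hein [17] found a gap that grows with width.

Buzaglo et al. [3] proved that random interpolating networks with quantized weights learn narrow teachers, and Madhow and Wang [15] treated continuous weights. Their upper bounds grow linearly with the width of the student. Vaintrob and Hänni [23] obtained learnability results that are robust to width, for a differently scaled (mean-field) posterior. Hanin and Zlokapa [11] solved Bayesian interpolation in deep linear networks with scalar output. The closest work is [1], whose width theorem also allows entrywise activations that we do not treat. We know of no earlier matching bounds for G&C in tensor factorization.

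Several of our tools come from elsewhere.

- Converting prior mass into generalization is the PAC-Bayesian argument used in [3, 24]. Rubin et al. [19] use large deviations of the prior alignment with a target to estimate necessary sample sizes.
- Partitions govern the moments of Gaussian chaoses by a theorem of Latała [14], which suggests the inner minimum in $n_*$.
- Expanding moments of a random tensor network as a spin system is standard [12].
- Our tree packing lemma is a fractional form of the Tutte–Nash-Williams theorem [16, 22], in the hypergraph version of [9].
- Our lower bound for gradient descent is a lazy training argument [6].

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are natural, and $[q]=\{1,\dots,q\}$.

### 3.2 Low Rank Tensor Sensing

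The *ground truth* is a tensor $T^*$ with $M$ entries and $\|T^*\|=1$. We observe i.i.d. measurement tensors $A_1,\dots,A_n$ with labels $y_i=\langle A_i,T^*\rangle+\xi_i$. The losses are

$$
\mathcal L_{\rm train}(T)=\frac1n\sum_{i=1}^n(\langle A_i,T\rangle-y_i)^2,
\qquad
\mathcal L_{\rm gen}(T)=\|T-T^*\|^2 .
$$

We fix a training threshold $\epsilon\in(0,1)$. The label errors $\xi_i$ may be zero or adversarial, subject to $\frac1n\sum_i\xi_i^2\le\epsilon/4$.

**Definition 1.** A random measurement $A$ is *regular* if $\mathbb E\langle A,Y\rangle^2=\|Y\|^2$ for every tensor $Y$, and either $A$ is standard Gaussian or $\|A\|^2=M$ almost surely.

We assume regular measurements throughout, and let $\kappa$ be an upper bound on $\mathbb E\langle A,T^*\rangle^4$. There are three main examples.

- *Gaussian sensing* has $\kappa=3$.
- In *tensor completion*, $A$ is $\sqrt M$ times the indicator of a uniformly random entry. Here $\kappa$ measures the coherence of $T^*$.
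- In *regression with multiplicative networks*, $A=x_1\otimes\dots\otimes x_N$ for independent uniform $x_i\in\{\pm1\}^m$. Here one may take $\kappa=3^N$.

### 3.3 Tensor Factorization

**Definition 2.** An *architecture* consists of a set $V$ of $d$ *factors* and a finite set of *indices*. Each index $e$ has a dimension $k_e$ and is carried by a non-empty set of factors $V_e\subseteq V$. Each index is either an *output* or *hidden*, and hidden indices satisfy $|V_e|\ge2$.

A *weight setting* $W=(W^v)_{v\in V}$ assigns to each factor a tensor with the indices it carries. The tensor $T(W)$ is obtained by multiplying the factors and summing over all hidden indices.

Thus $M$ is the product of the output dimensions. We use five standard examples, with output dimensions $m$ and hidden dimensions $k$, called the *width*.

- *Matrix factorization* of depth $d$ is a path of $d$ matrices with an output at each end.
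- *CP factorization* of order $N$ is $\sum_{j=1}^k w^1_j\otimes\dots\otimes w^N_j$. Its $N$ factors share one hidden index.
- *Tucker factorization* joins a core to $N$ matrices, each with an output.
- A *tensor train* is a path of $N$ factors, each with an output. It models a recurrent network [13].
- *Hierarchical factorization* with pooling size $\rho$ has a factor at each node of a perfect $\rho$-ary tree with $N$ leaves. Each leaf has an output, and each internal node shares one common hidden index with its $\rho$ children. It models a deep convolutional network [7, 18].

### 3.4 Gradient Descent

Gradient descent minimizes $\mathcal L_{\rm train}(T(W))$ over $W$ with a constant step size, starting from a scaled Gaussian weight setting.

### 3.5 Guess & Check

We use the normalized Gaussian prior of [1]. Under the prior $\mathcal P$, all weights are independent standard Gaussians, and the model outputs

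$$
\bar T=T(W)/\|T(W)\|.
$$

Rescaling individual factors, for example by Kaiming scaling, does not change $\bar T$. G&C returns a draw from $\mathcal P$ conditioned on $\mathcal L_{\rm train}(\bar T)<\epsilon$. A draw that ignores the data has expected generalization loss $2$, which we call *chance*.

## 4 Theoretical Analysis

### 4.1 The Threshold of an Architecture

An index $e$ is *inside* a set $U\subseteq V$ if $V_e\subseteq U$.

**Definition 3.** Let $\Pi$ be a partition of $U\subseteq V$ into blocks. Its *cost* is the product of $k_e$ over the indices inside $U$ that are outputs or are not inside a single block. The *threshold* and the *density* of the architecture are

$$
n_*=\max_{\emptyset\ne U\subseteq V}\ \min_{\Pi\text{ partition of }U}\operatorname{cost}(\Pi)^{1/|\Pi|},
\qquad
D=\max_{\emptyset\ne U\subseteq V}\Big(\prod_{e\text{ inside }U}k_e\Big)^{1/|U|}.
$$

The coarsest and finest partitions show that $n_*\le\min\{M,D\}$.

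To interpret the formula, contract each block into one tensor with entries of unit variance. With probability $e^{-O(p)}$, every block contains a planted component of squared norm $p$. These components multiply to a signal of squared norm $p^{|\Pi|}$, which competes with a random background of squared norm $\operatorname{cost}(\Pi)$. The minimum selects the cheapest grouping. The maximum appears because the signal must dominate in every part of the architecture.

### 4.2 Below the Threshold: Failure of the Volume Hypothesis

Theorem 1 shows that G&C learns nothing below the threshold, whatever the ground truth. Probabilities for G&C are taken over both the data and the draw.

**Theorem 1.** *For every architecture, every ground truth and every $\delta\in(0,1]$,*

$$
\mathcal P\big(\langle\bar T,T^*\rangle^2\ge\delta\big)\le15\exp\Big(-\frac{\delta n_*}{250d}\Big). \tag{1}
$$

*Moreover, for every $\eta\in(0,1)$ there is $c>0$ such that, if $1\le n\le c\,n_*/d$, then with probability at least $1-\eta$ the output of G&C satisfies*

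$$
|\mathcal L_{\rm gen}(\bar T)-2|\le\eta .
$$

*The constant $c$ depends only on $\epsilon,\eta,\kappa,d$. For Gaussian measurements it depends only on $\epsilon,\eta$.*

*Proof sketch (full proof in Appendix A).* Take a maximizing set $U$ and join its outputs to an extra root vertex. Maximality implies that the capacities $\log k_e$ support a fractional packing of spanning trees of total weight $\log n_*$. Jensen's inequality then bounds Wick expansions of the architecture by those of a tree, where they can be summed exactly. This gives (1). Separately, we show that a single factor can memorize the data with prior probability $e^{-O(n)}$. Conditioning on a fit therefore cannot make the event in (1) likely. ∎

### 4.3 Above the Threshold: No Need for Gradient Descent

Suppose that $T^*=T(W_*)$, and set $R=\prod_v\|W_*^v\|$. Padding with zeros does not change $R$, so it does not grow with overparameterization. In all five standard examples, a rank one ground truth has a representation with $R=1$. In the matrix, Tucker and tensor train formats, a ground truth with ranks at most $r\le k$ has one with $R^2\le r^{d-1}$, obtained by orthogonalizing all factors but one.

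**Theorem 2.** *Let $n_+=\min\{3^dn_*,\,2dD\}$. For every architecture, every ground truth as above and every $\delta\in(0,1]$,*

$$
\mathcal P\big(\|\bar T-T^*\|^2\le\delta\big)\ge\frac14\exp\Big(-\frac{8dR^2n_+}{\delta}\Big). \tag{2}
$$

*Moreover, for every $\eta\in(0,1)$ there is $C$, depending only on $\epsilon,\eta,\kappa$, such that, if $n\ge CdR^2n_+$, then with probability at least $1-\eta$ the output of G&C satisfies*

$$
\mathcal L_{\rm gen}(\bar T)\le9\sqrt\epsilon .
$$

*Proof sketch (full proof in Appendix B).* Let $p$ be a large multiple of $n_*$, and choose a partition of $V$ that minimizes $\operatorname{cost}(\Pi)/p^{|\Pi|}$. Each block is then so well connected that shifting one of its factors plants a prescribed tensor in the whole block. The same minimality controls every term that mixes planted and random blocks. The shifts have relative entropy at most $dp/2$, which gives (2). A PAC-Bayesian argument completes the proof. ∎

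Together, the theorems give our main conclusion.

**Corollary 1.** *Fix $d$, bounds on $R$ and $\kappa$, and small $\epsilon,\eta>0$. The sample complexity of G&C is $\Theta(n_*)$, uniformly over all wirings, all dimensions and all regular measurement distributions.*

### 4.4 Width, Depth and Order

**Proposition 1** (proof in Appendix C)**.** *For the standard architectures with $k\ge m$, the threshold is the smaller of $M$ and the value below. Whenever $n_*<M$, we also have $D=n_*$.*

| Architecture | Value |
|---|---|
| Matrix, depth $d$ | $m^{2/d}\,k^{1-1/d}$ |
| Tensor train, order $N$ | $m\,k^{1-1/N}$ |
| Tucker, order $N$ | $(mk)^{N/(N+1)}$ |
| Hierarchical, order $N$, pooling size $\rho$ | $m\,(k/m)^{(N-1)/(\rho N-1)}$ |
| CP, order $N$ | $m\,k^{1/N}$ |

*In general, suppose that the hidden indices connect $V$, have dimension at least $k$, and are each carried by at most $a$ factors. Then $n_*\ge\min\{M,k^{1/(a-1)}\}$.*

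The last statement shows that sufficient width defeats G&C in every connected architecture: it then needs a number of samples proportional to the number of entries. The required width depends on how many factors are multiplied at a hidden unit.

For example, take Gaussian measurements and a rank one ground truth. If $a=2$, then G&C needs $\Omega(\min\{M,k\}/d)$ samples, so depth compensates for width at most linearly. In CP factorization, an order $N\ge\log k$ already makes $O(N^2m)$ samples sufficient.

### 4.5 Increasing Order: Advantage Over Gradient Descent

For depth two matrix factorization with $k=m$, Proposition 1 gives a threshold of $m^{3/2}$. Gradient descent with small initialization recovers a rank one matrix from $O(m)$ Gaussian measurements [20]. The advantage found in [1] is therefore present at the smallest fully expressive width. At higher orders, the comparison can reverse.

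In CP factorization, *initialization at scale $\alpha$* means multiplying standard Gaussian weights by $(\alpha/\sqrt{kM})^{1/N}$. A draw from the normalized prior has $\alpha\in[1/2,2]$ except with probability $8e^{-n_*/(250N)}$, by (7) in Appendix A.

**Theorem 3.** *Consider CP factorization of order $N\ge2$ and width $k\le e^m$, with Gaussian measurements and any ground truth. For every $\eta\in(0,1)$ there is $c>0$, depending only on $N,\eta$, such that the following holds with probability at least $1-\eta$. For every $\alpha\in(0,2]$ with*

$$
n+m\le c\min\{\alpha m\sqrt k,\ m^N\},
$$

*and every sufficiently small step size, all iterates of gradient descent initialized at scale $\alpha$ satisfy $\mathcal L_{\rm gen}\ge1-\eta$.*

*Proof sketch (full proof in Appendix D).* The Jacobian of the training predictions stays well conditioned. Gradient descent therefore fits the data while moving each of the $k$ components only slightly. Such a movement cannot create correlation with $T^*$. ∎

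Gradient descent thus needs $\Omega(\min\{m\sqrt k,m^N\})$ samples from the prior for which G&C needs $O(mk^{1/N})$. Taking $k=m^{N-1}$ gives the comparison stated in the introduction.

There is also a conditional comparison that covers every initialization. Consider completing a rank one sign tensor when a small constant fraction of the observed signs is flipped. It is widely conjectured that no polynomial time algorithm succeeds with $m^{N/2-\Omega(1)}$ observations; see [2, 8] for evidence. By Theorem 2, G&C at width $m^{N-1}$ succeeds with $O(m^{2-1/N})$. Under this conjecture, for $N\ge4$ it needs fewer samples than any polynomial time variant of gradient descent.

## 5 Limitations

First, our architectures are multilinear in their factors, so they exclude weight sharing and entrywise activations. Second, the prior is Gaussian and normalized, and the constants depend on the training threshold $\epsilon$. Third, the gap between our bounds can be exponential in $d$ for a general architecture. It is polynomial in $d$ and $R$ for the standard architectures with Gaussian measurements and $n_*<M$. We do not determine the optimal dependence on a growing rank. Fourth, Theorem 3 does not cover arbitrarily small initialization. Finally, all results are theoretical and concern sample size; G&C generally takes exponential time.

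## 6 Conclusion

In tensor factorization, the sample size at which the volume hypothesis starts to hold can be read from the wiring and dimensions of the architecture. The resulting formula shows that multiplying many factors at one hidden unit offsets width far more efficiently than stacking linear layers. It also shows that typical fitting weights can generalize either worse or better than those found by gradient descent. A natural next question is how weight sharing changes the formula.

## Appendix A: Proof of Theorem 1

Appendix A.1 constructs the tree packing, and Appendix A.2 uses it to prove (1). Appendix A.3 bounds the probability of fitting the data, and Appendix A.4 combines the two estimates. Auxiliary results are collected in Appendix E.

We may assume $n_*>1$. Throughout, $U$ attains the maximum defining $n_*$.

### A.1 Packing Spanning Trees

Add a root vertex $0$ to $U$. For an index $e$ inside $U$, let $\bar V_e=V_e\cup\{0\}$ if $e$ is an output, and $\bar V_e=V_e$ otherwise.

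A *labeled tree* $\tau$ is a spanning tree on $U\cup\{0\}$ in which every edge is labeled by an index $e$ inside $U$ such that $\bar V_e$ contains both endpoints. Labels may repeat. Let $\nu_e(\tau)$ count the edges labeled $e$, and write $x(\tau)=\sum_e\nu_e(\tau)x_e$.

**Lemma 1.** *There is a random labeled tree $\tau$ such that, for all $x_e\ge0$,*

$$
\prod_{e\text{ inside }U}k_e^{-x_e}\le\mathbb E_\tau\,n_*^{-x(\tau)} .
$$

*Proof.* Partition $U\cup\{0\}$ into $j+1$ classes, and call $e$ *crossing* if $\bar V_e$ meets at least two of them. We claim that

$$
\prod_{e\text{ crossing}}k_e\ge n_*^{\,j}. \tag{3}
$$

Let $U'$ be the set of factors in the class of $0$. By the definition of $n_*$, it has a partition $\Pi'$ with cost at most $n_*^{|\Pi'|}$. If $U'$ is empty, take the empty partition, of cost one. Adding the other $j$ classes gives a partition of $U$, whose cost is $\operatorname{cost}(\Pi')$ times the left side of (3). Since $U$ is a maximizer, this cost is at least $n_*^{|\Pi'|+j}$. This proves (3). In particular, labeled trees exist.

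Given $x\ge0$, let $j(t)+1$ be the number of connected components of the hypergraph on $U\cup\{0\}$ with edges $\{\bar V_e:x_e\le t\}$. Every index crossing these components has $x_e>t$. Hence

$$
\sum_ex_e\log k_e=\int_0^\infty\sum_{e:\,x_e>t}\log k_e\,dt
\ge\log n_*\int_0^\infty j(t)\,dt
=\log n_*\cdot\min_\tau x(\tau).
$$

The last equality is Kruskal's description of a minimum spanning tree.

It follows that the convex hull of the vectors $(\nu_e(\tau)\log n_*)_e$ meets the set $\{z:z_e\le\log k_e\text{ for all }e\}$. Otherwise, a strictly separating hyperplane would have a non-negative normal $x$ contradicting the last display. So some random tree satisfies $\mathbb E\nu_e(\tau)\log n_*\le\log k_e$ for all $e$. For this tree, $\prod_e k_e^{-x_e}\le n_*^{-\mathbb Ex(\tau)}$, and Jensen's inequality finishes the proof. ∎

### A.2 Correlation with the Ground Truth Is Rare

Condition on the factors outside $U$. Multiply them and sum over the hidden indices not carried by any factor of $U$. Call the result $B$, with $B=1$ if $U=V$. Distinct monomials in the factors of $U$ are orthonormal, so $T=T(W)$ satisfies

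$$
s^2:=\mathbb E\|T\|^2=\|B\|^2\prod_{e\text{ inside }U}k_e . \tag{4}
$$

This identity does not use the maximality of $U$. Almost surely $s>0$.

For perfect matchings $\pi,\pi'$ of $[2q]$, let $\Delta(\pi,\pi')$ be $q$ minus the number of connected components of their union. For fixed $\pi'$ and $z>0$,

$$
\sum_\pi z^{-\Delta(\pi,\pi')}=\prod_{j=0}^{q-1}\Big(1+\frac{2j}z\Big)\le e^{q^2/z}. \tag{5}
$$

For integer $z$, both sides of the equality are $z^{-q}\mathbb E\|g\|^{2q}$, where $g$ is standard Gaussian in $\mathbb R^z$. Both sides are polynomials in $1/z$, so equality holds for all $z>0$.

**Lemma 2.** *If $q$ is a positive even integer with $dq\le n_*$, then*

$$
\mathbb E\Big(\frac{\|T\|^2}{s^2}-1\Big)^q\le\Big(\frac{e^2dq}{n_*}\Big)^{q/2},
\qquad
\mathbb E\Big(\frac{\langle T,T^*\rangle}{s}\Big)^{2q}\le\Big(\frac{eq}{n_*}\Big)^q .
$$

*Proof.* **The norm.** Write $\|T\|^{2q}$ using $2q$ copies of $T$, with output indices identified according to

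$$
\pi_0=\{\{1,2\},\dots,\{2q-1,2q\}\}.
$$

Wick's formula expresses its expectation as a sum over *configurations* $(\pi_v)_{v\in U}$ of perfect matchings. Copies matched by $\pi_v$ must agree on all indices carried by $v$.

For an index $e$ inside $U$, let $q-x_e$ be the number of components of $\bigcup_{v\in\bar V_e}\pi_v$. Summing over the copies of $e$ gives $k_e^{q-x_e}$. What remains is a contraction of $2q$ copies of $B$. Each index of $B$ is an output or is carried by a factor of $U$, so every summation variable appears in at least two copies. By Lemma 6, this contraction has absolute value at most $\|B\|^{2q}$.

After division by $s^{2q}$, a configuration therefore contributes at most $\prod_e k_e^{-x_e}$ in absolute value. Since $x_e\ge\Delta(\pi_u,\pi_v)$ for $u,v\in\bar V_e$, Lemma 1 bounds this by

$$
\mathbb E_\tau\,n_*^{-\ell_\tau},
\qquad
\ell_\tau=\sum_{\{u,v\}\in\tau}\Delta(\pi_u,\pi_v). \tag{6}
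$$

By inclusion-exclusion, the centered moment keeps exactly the configurations in which no pair of $\pi_0$ belongs to every $\pi_v$. For these configurations, $\ell_\tau\ge q/2$ for every tree. Indeed, each pair of $\pi_0$ is lost along some edge directed away from the root. An edge from $u$ to $v$ loses at most $2\Delta(\pi_u,\pi_v)$ pairs, because a component containing $h\ge2$ pairs of $\pi_u$ contributes $h-1\geq h/2$ to $\Delta$.

For the surviving configurations we thus have

$$
n_*^{-\ell_\tau}\le(dq/n_*)^{q/2}(dq)^{-\ell_\tau}.
$$

Sum the right side over all configurations, removing leaves of $\tau$ one at a time and applying (5) with $z=dq$. The result is at most $(dq/n_*)^{q/2}e^q$, as claimed.

**The correlation.** Multiply $B$ by $T^*$ and sum over the outputs not carried by any factor of $U$. By Lemma 6, the resulting tensor has norm at most $\|B\|$. Expand $\mathbb E\langle T,T^*\rangle^{2q}$ by Wick's formula, with this tensor in place of $B$.

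Outputs inside $U$ are now indices of this tensor, and yield no separate power of $k_e$. After division by $s^{2q}$, a configuration contributes at most $\prod_e k_e^{-x_e}$ in absolute value. Here $x_e$ is as before for hidden indices, and $x_e=q$ for outputs.

Apply Lemma 1, and fix a tree with $j$ edges labeled by outputs. Deleting these edges isolates the root and splits $U$ into $j\ge1$ trees. In each of them, there are $(2q-1)!!\le q^q$ choices for the matching at one vertex, and (5) applies to the other vertices. The sum over configurations is at most

$$
(q/n_*)^{qj}e^{dq^2/n_*}\le(eq/n_*)^q. \qquad\blacksquare
$$

Let $q$ be the largest even integer not exceeding $\delta n_*/(250d)$. If $q=0$, the bounds below are trivial. Otherwise, Lemma 2 and Markov's inequality show that each of the events

$$
\big|\|T\|^2/s^2-1\big|\ge\tfrac12,
\qquad
\langle T,T^*\rangle^2\ge\delta s^2/2
$$

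has probability at most $e^{-q}$. Outside both events, $\langle\bar T,T^*\rangle^2<\delta$. Since $q\ge\delta n_*/(250d)-2$ and $2e^2<15$, averaging over the factors outside $U$ proves (1). Taking $\delta=1$ also gives

$$
\mathcal P\Big(\big|\|T\|^2/s^2-1\big|\ge\tfrac12\Big)\le8e^{-n_*/(250d)} . \tag{7}
$$

### A.3 Lower Bound on the Probability of Fitting the Data

Fix $v\in U$ and write $T=\Lambda W^v$, where the linear map $\Lambda$ depends on the other factors. Put

$$
\Sigma=\frac{\Lambda\Lambda^\top}{\operatorname{Tr}\Lambda\Lambda^\top},
\qquad
\theta=\frac{3000d}{n_*}.
$$

Call $\Lambda$ *good* if $\|\Sigma\|_{\rm op}\le\theta$.

**Lemma 3.** *The probability that $\Lambda$ is not good is at most $C_0e^{-n_*/(500d)}$, for an absolute constant $C_0$.*

*Proof.* If $\Lambda$ is not good, then $\operatorname{Tr}\Lambda\Lambda^\top\le s^2/4$ or $\|\Lambda\Lambda^\top\|_{\rm op}\ge\theta s^2/4$. Condition on all factors other than $v$.

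In the first case, $\|T\|^2\le s^2/2$ with probability at least $1/2$, by Markov's inequality. In the second case, $\|T\|^2\ge3s^2/2$ whenever the coordinate of $W^v$ along a top singular vector has square at least $6/\theta=n_*/(500d)$. This has probability at least an absolute constant times $e^{-n_*/(500d)}$. Comparing both cases with (7) proves the lemma. ∎

Define the noiseless empirical error

$$
\widehat{\mathcal L}(T)=\frac1n\sum_i\langle A_i,T-T^*\rangle^2 .
$$

The triangle inequality and the assumption on label errors give

$$
\widehat{\mathcal L}<\epsilon/4\ \Longrightarrow\ \mathcal L_{\rm train}<\epsilon\ \Longrightarrow\ \widehat{\mathcal L}<9\epsilon/4 . \tag{8}
$$

**Lemma 4.** *There are $c_1,C_1>0$, with the dependencies allowed in Theorem 1, such that the following holds. If $1\le n\le c_1n_*/d$, then with probability at least $1-\eta/2$ over the data,*

$$
\mathcal P\big(\mathcal L_{\rm train}(\bar T)<\epsilon\big)\ge e^{-C_1n}.
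$$

*Proof.* Fix $\beta\in(0,1)$, sufficiently small in terms of $\epsilon,\eta,\kappa$. We first choose $t\in(0,1]$ such that, over $\Lambda$ and an independent measurement $A$,

$$
\Pr\big(\Lambda\text{ is good and }\langle A,\Sigma A\rangle<t\big)\le\beta . \tag{9}
$$

For Gaussian $A$ and good $\Lambda$, the quadratic form has mean one and variance at most $2\theta$. So $t=1/2$ works once $8\theta\le\beta$.

Suppose instead that $\|A\|^2=M$. The matrix $\mathbb E\Lambda\Lambda^\top$ is a multiple of the identity. For fixed $A$, the quantity $\|\Lambda^\top A\|^2$ is therefore a non-negative Gaussian polynomial of degree at most $2d$, with mean $\mathbb E\operatorname{Tr}\Lambda\Lambda^\top$. Apply Fact 1 to this polynomial and Markov's inequality to the trace. This gives (9) with $t$ depending only on $\beta,d$.

Choose $c_1$ so that $8n\theta/t\le\beta$ and $\Lambda$ is good with probability at least $1-\beta$. Rescale $\Lambda$ so that $\operatorname{Tr}\Lambda\Lambda^\top=1$, which does not affect $\bar T$. For good $\Lambda$, put

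$$
a_i=\Lambda^\top A_i,\qquad
y_i^\circ=\langle A_i,T^*\rangle,\qquad
z_i=\frac{y_i^\circ\,\mathbf 1\{\|a_i\|^2\ge t\}}{\|a_i\|^2}\,a_i,\qquad
h=\sum_iz_i .
$$

Given $\Lambda$, the $z_i$ are i.i.d. with $\mathbb E\|z_i\|^2\le1/t$. Since $\mathbb Ea_ia_i^\top\preceq\theta I$, Cauchy–Schwarz gives $\|\mathbb Ez_i\|^2\le\theta/t^2$. Thus $\mathbb E\|h\|^2$ and $\mathbb E\|h-z_i\|^2$ are both at most

$$
n/t+n^2\theta/t^2\le2n/t.
$$

We now define a distribution $\mathcal Q$ over weights, depending on the data. Draw the factors other than $v$ from the prior. If $\Lambda$ is not good, draw $W^v$ from the prior too. Otherwise set

$$
W^v=g-(1-\beta)Pg+h,
$$

where $g$ is standard Gaussian and $P$ projects onto $\operatorname{span}\{a_i\}$. The conditional relative entropy is at most $n\log(1/\beta)+\|h\|^2/2$. Averaged over the data, $\mathrm{KL}(\mathcal Q\|\mathcal P)$ is therefore at most $n\log(1/\beta)+n/t$.

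For good $\Lambda$,

$$
\langle A_i,T\rangle-y_i^\circ
=\beta\langle a_i,g\rangle-y_i^\circ\mathbf 1\{\|a_i\|^2<t\}+\langle a_i,h-z_i\rangle .
$$

Given $\Lambda$, the vectors $a_i$ and $h-z_i$ are independent. Taking expectations over everything, restricted to good $\Lambda$, and using (9), we obtain

$$
\mathbb E(\langle A_i,T\rangle-y_i^\circ)^2\le3\big(\beta^2+\sqrt{\kappa\beta}+2n\theta/t\big).
$$

Also, $\mathbb E(\|\Lambda g\|-1)^2\le\mathbb E(\|\Lambda g\|^2-1)^2\le2\theta$. With the same restriction,

$$
\mathbb E(\|T\|-1)^2\le3\big(2\theta+n\theta+2n\theta/t\big).
$$

Both bounds tend to zero with $\beta$. Finally,

$$
\sqrt{\widehat{\mathcal L}(\bar T)}\le
\frac{\sqrt{\widehat{\mathcal L}(T)}+\big|\|T\|-1\big|\big(\frac1n\sum_i(y_i^\circ)^2\big)^{1/2}}{\|T\|},
$$

and $\mathbb E(y_i^\circ)^2=1$. For small enough $\beta$, Markov's inequality shows that $\widehat{\mathcal L}(\bar T)<\epsilon/4$ except with probability $\eta/8$ over the data and $\mathcal Q$.

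Two more applications of Markov's inequality show that, with probability at least $1-\eta/2$ over the data,

$$
\mathcal Q\big(\widehat{\mathcal L}(\bar T)<\epsilon/4\big)\ge\frac12,
\qquad
\mathrm{KL}(\mathcal Q\|\mathcal P)\le\frac{4n}{\eta}\Big(\log\frac1\beta+\frac1t\Big).
$$

Lemma 7 and (8) complete the proof. ∎

### A.4 Completing the Proof

On the event of Lemma 4, inequality (1) bounds the posterior probability of $|\langle\bar T,T^*\rangle|\ge\eta/2$ by

$$
15\exp\Big(C_1n-\frac{\eta^2n_*}{1000d}\Big).
$$

This is at most $\eta/2$ when $1\le n\le cn_*/d$ and $c\le c_1$ is small enough. Since $\mathcal L_{\rm gen}(\bar T)=2-2\langle\bar T,T^*\rangle$, Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2

Appendix B.1 chooses a partition, and Appendix B.2 plants the ground truth in its blocks. Appendix B.3 derives the generalization guarantee.

### B.1 An Optimal Partition

Let $\lambda\ge1$ and $p=\lambda n_*$. Choose a partition $\Pi$ of $V$ that minimizes $\operatorname{cost}(\Pi)/p^{|\Pi|}$. We view each subfamily $\Pi'\subseteq\Pi$ as a partition of its own union.

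**Lemma 5.** *The partition $\Pi$ has two properties.*

1. *Every non-empty $\Pi'\subseteq\Pi$ satisfies $\operatorname{cost}(\Pi')\le p^{|\Pi'|}/\lambda$.*
2. *If a block $b$ is divided into at least two parts, then the hidden indices inside $b$ that meet several parts have dimensions whose product is at least $p$.*

*Proof.* The union of $\Pi'$ has a partition $\Pi''$ with cost at most $n_*^{|\Pi''|}$. Replacing $\Pi'$ by $\Pi''$ multiplies the cost of $\Pi$ by $\operatorname{cost}(\Pi'')/\operatorname{cost}(\Pi')$, since only indices inside this union can change status. Minimality gives

$$
\frac{\operatorname{cost}(\Pi')}{p^{|\Pi'|}}\le\frac{\operatorname{cost}(\Pi'')}{p^{|\Pi''|}}\le\lambda^{-|\Pi''|}\le\frac1\lambda .
$$

For the second claim, dividing $b$ multiplies the cost by the stated product and adds at least one block. Minimality applies again. ∎

### B.2 Planting the Ground Truth

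For $b\in\Pi$, multiply the factors of $b$ and sum over the hidden indices inside $b$. Divide by the square root of the product of their dimensions, and call the result $Y_b$. Under the prior, its entries are orthonormal random variables. Contracting the tensors $Y_b$ gives a fixed positive multiple of $T$, so we identify this contraction with $T$.

Perform the same operation on $W_*$, and normalize each block to a unit tensor $Y_b^*$. By Lemma 6, the contraction of the $Y_b^*$ is $\gamma T^*$ with $\gamma\ge1/R$.

Choose $v_b\in b$ and write $Y_b=\Lambda_bW^{v_b}$, so that $\mathbb E\Lambda_b\Lambda_b^\top=I$. Define $\mathcal Q$ by drawing the other factors from the prior and setting

$$
W^{v_b}=g_b+\sqrt p\,\Lambda_b^\top Y_b^*,
$$

with independent standard Gaussians $g_b$. Then

$$
\mathrm{KL}(\mathcal Q\|\mathcal P)=\frac p2\sum_b\mathbb E\|\Lambda_b^\top Y_b^*\|^2\le\frac{dp}2 . \tag{10}
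$$

Under $\mathcal Q$, we have $Y_b=\sqrt p\,Y_b^*+Z_b$, where

$$
Z_b=\Lambda_bg_b+\sqrt p\,(\Lambda_b\Lambda_b^\top-I)Y_b^* .
$$

The $Z_b$ are independent and have mean zero. We claim that

$$
\operatorname{Cov}(Z_b)\preceq3^{|b|-1}I . \tag{11}
$$

For any unit tensor $Y$,

$$
\mathbb E\langle Y,Z_b\rangle^2=1+p\operatorname{Var}\langle Y,\Lambda_b\Lambda_b^\top Y_b^*\rangle .
$$

Expand the second moment of the last inner product by Wick's formula, using four copies of the block. The matching at $v_b$ is fixed to $\{\{1,2\},\{3,4\}\}$, and every other factor has three choices. The configuration in which all matchings agree contributes the squared mean.

Any other configuration divides $b$ into at least two parts according to the chosen matching. After normalization, a hidden index inside $b$ contributes $1/k_e$ if it meets several parts, and $1$ otherwise. The remaining contraction of four unit tensors has absolute value at most one, by Lemma 6. By Lemma 5, the configuration thus contributes at most $1/p$ in absolute value. There are $3^{|b|-1}-1$ such configurations, which proves (11).

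Now expand $T=\sum_{\Pi'\subseteq\Pi}T_{\Pi'}$, where $T_{\Pi'}$ uses $Z_b$ for $b\in\Pi'$ and $\sqrt p\,Y_b^*$ elsewhere. Then $T_\emptyset=p^{|\Pi|/2}\gamma T^*$, and distinct terms are orthogonal in expectation.

The covariance of $\bigotimes_{b\in\Pi'}Z_b$ is the tensor product of the individual covariances. Using (11), and applying (4) to the architecture whose factors are the blocks, we get

$$
\mathbb E\|T_{\Pi'}\|^2\le p^{|\Pi|-|\Pi'|}\operatorname{cost}(\Pi')\,\|B_{\Pi'}\|^2\prod_{b\in\Pi'}3^{|b|-1}.
$$

Here $B_{\Pi'}$ is the contraction of the remaining unit tensors $Y_b^*$, so its norm is at most one. Consequently,

$$
\frac{\mathbb E\|T-T_\emptyset\|^2}{\|T_\emptyset\|^2}
\le R^2\sum_{\emptyset\ne\Pi'\subseteq\Pi}\frac{\operatorname{cost}(\Pi')}{p^{|\Pi'|}}\prod_{b\in\Pi'}3^{|b|-1}. \tag{12}
$$

By Lemma 5, the right side is at most

$$
\frac{R^2}\lambda\prod_b\big(1+3^{|b|-1}\big)\le\frac{3^dR^2}\lambda .
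$$

This equals $\delta/8$ when $p=8\cdot3^dR^2n_*/\delta$.

Alternatively, use the partition into singletons and $p=16dR^2D/\delta$. Then (11) is immediate, so (12) still holds. Since $R\ge1$, its right side is at most

$$
R^2\big((1+D/p)^d-1\big)\le2dR^2D/p=\delta/8 .
$$

Use the construction with smaller $p$, so that $p=8R^2n_+/\delta$. We have

$$
\|\bar T-T^*\|\le2\|T-T_\emptyset\|/\|T_\emptyset\|.
$$

Markov's inequality therefore gives $\mathcal Q(\|\bar T-T^*\|^2\le\delta)\ge1/2$. Together with (10) and Lemma 7, this proves (2).

### B.3 From Prior Mass to Generalization

Let $S$ be the event $\|\bar T-T^*\|^2\le\eta\epsilon/32$. Averaged over the data, $\mathbb E_{\mathcal P}[\widehat{\mathcal L}(\bar T)\mid S]$ is at most $\eta\epsilon/32$. With probability at least $1-\eta/2$ over the data, it is at most $\epsilon/16$. In that case, (8) and Markov's inequality show that at least half of $S$ fits the data. By (2),

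$$
\mathcal P\big(\mathcal L_{\rm train}(\bar T)<\epsilon\big)\ge\frac18\exp\Big(-\frac{256dR^2n_+}{\eta\epsilon}\Big). \tag{13}
$$

Next, fix a unit tensor $Y$ with $\|Y-T^*\|^2>9\sqrt\epsilon$. Put $u=\langle A,T^*-Y\rangle$ and $y=\langle A,T^*\rangle$. Since both tensors have unit norm,

$$
\mathbb E[uy]=\tfrac12\|Y-T^*\|^2>\tfrac92\sqrt\epsilon,
\qquad
\mathbb Eu^2\le4.
$$

Splitting at $|u|=H$ and applying Hölder's inequality gives

$$
\mathbb E[uy]\le\sqrt{\mathbb E\min\{u^2,H^2\}}+2\kappa^{1/4}(4/H^2)^{1/4}.
$$

Choose $H=H(\epsilon,\kappa)$ so that the last term is at most $\frac94\sqrt\epsilon$. Then $\mathbb E\min\{u^2,H^2\}>5\epsilon$. The Chernoff bound for this bounded variable shows that $\widehat{\mathcal L}(Y)<9\epsilon/4$ has probability at most $e^{-c_2n}$, where $c_2=5\epsilon/(8H^2)$.

By (8) and Fubini's theorem, the expected prior mass of tensors that fit the data and have generalization loss above $9\sqrt\epsilon$ is at most $e^{-c_2n}$. Combining this with (13), G&C fails with probability at most

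$$
\frac\eta2+8\exp\Big(\frac{256dR^2n_+}{\eta\epsilon}-c_2n\Big).
$$

This is at most $\eta$ under the stated condition on $n$. ∎

## Appendix C: Proof of Proposition 1

If the indices inside $U$ do not connect $U$, combining partitions of its components shows that its value is at most their largest value. The same holds for the density. We may therefore take $U$ connected.

In each standard architecture, the incidence graph of factors and hidden indices is a tree. Every hidden index is carried by the same number $a$ of factors. If $U$ has $t$ hidden indices and $o$ outputs inside it, then $|U|=(a-1)t+1$. Cutting $j$ hidden indices produces at most $(a-1)j+1$ blocks, and this number is attained. The value of $U$ is thus

$$
\min_{0\le j\le t}(m^ok^j)^{1/((a-1)j+1)}
=\min\big\{m^o,\ (m^ok^t)^{1/|U|}\big\},
$$

because the logarithm of the expression is monotone in $j$. We examine the second term.

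- For a tensor train, $o=t+1$, and it equals $mk^{t/(t+1)}$.
- For Tucker factorization, it equals $(mk)^{t/(t+1)}$ when $t\ge1$, and is at most $m$ when $t=0$.
- For hierarchical factorization, $o\le(\rho-1)t+1$. It is at most $m(k/m)^{t/(\rho t+1)}$, with equality for $U=V$.
- For CP factorization, it equals $m$ when $t=0$, and $mk^{1/N}$ when $t=1$.

In these four cases, $U=V$ maximizes both terms.

For matrix factorization, a proper connected $U$ has $o\le1$. Its value is at most $m$, and its second term is at most $k$. The value of $V$ is $\min\{m^2,k(m^2/k)^{1/d}\}\ge m$. If this is below $m^2$, then $k<m^2$ and the second term for $V$ exceeds $k$, so $D=n_*$.

For the general claim, a partition of a connected $V$ into $j$ blocks cuts at least $(j-1)/(a-1)$ hidden indices. Its cost is therefore at least

$$
Mk^{(j-1)/(a-1)}\ge\min\{M,k^{1/(a-1)}\}^j. \qquad\blacksquare
$$

## Appendix D: Proof of Theorem 3

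Here $C$ denotes constants that depend only on $N,\eta$. Put $\bar n=n+m$ and

$$
F(W)=\frac{T(W)}{\sqrt{kM}},
\qquad
X(W)=\langle F(W),T^*\rangle .
$$

After rescaling the weights and step size, the model is $\alpha F(W)$, the initialization $W_0$ is standard Gaussian, and the objective is $\frac12\|r(W)\|^2$, where $r_i(W)=\alpha\langle A_i,F(W)\rangle-y_i$. Let $J(W)$ be the Jacobian of $W\mapsto(\langle A_i,F(W)\rangle)_i$.

We may assume that some $\alpha\le2$ satisfies the hypothesis. Then $k\ge1/(4c^2)$ and $n\le2c\min\{km,M\}$.

### D.1 Properties of the Initialization

For sufficiently small $c$, the following hold together with probability at least $1-\eta$. None depends on $\alpha$.

**(a)** Every initial vector $w_j^i$ has norm at most $C\sqrt m$.

**(b)** For all unit vectors $z,x_1,\dots,x_N$,

$$
\Big|\sum_iz_i\langle A_i,x_1\otimes\dots\otimes x_N\rangle\Big|\le C\sqrt{\bar n}.
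$$

**(c)** We have $\sup_{0<\alpha\le2}\|r(W_0)\|\le C\sqrt n$ and $|X(W_0)|+\|\nabla X(W_0)\|\le C/\sqrt M$.

**(d)** For all $z\in\mathbb R^n$, $\|J(W_0)^\top z\|\ge\|z\|/4$.

Property (a) follows from Gaussian concentration and $k\le e^m$. Property (b) is Fact 2. Property (c) follows from Markov's inequality, using

$$
\mathbb E\|F(W_0)\|^2=1,\qquad
\mathbb EX(W_0)^2=1/M,\qquad
\mathbb E\|\nabla X(W_0)\|^2=N/M.
$$

For (d), let $u_j=w_j^2\otimes\dots\otimes w_j^N$ and

$$
\Gamma=I_m\otimes\frac1{kM}\sum_ju_ju_j^\top.
$$

Keeping only derivatives with respect to the first factor gives $\|J(W_0)^\top z\|\ge\|\Gamma^{1/2}\sum_iz_iA_i\|$. Direct calculation yields

$$
\mathbb E\operatorname{Tr}\Gamma=1,\qquad
\operatorname{Var}\operatorname{Tr}\Gamma\le\frac{3^N}k,\qquad
\mathbb E\|\Gamma\|^2\le\frac{3^N}{km}+\frac1M .
$$

So, except with probability $\eta/8$, we have $\operatorname{Tr}\Gamma\ge1/2$ and $\|\Gamma\|^2\le Cc/n$. The eigenvalues above $4\|\Gamma\|^2$ sum to at most $1/4$. Removing them leaves $\Gamma'\preceq\Gamma$ with trace at least $1/4$ and operator norm at most $Cc/n$. Fact 3 applied to $\Gamma'$ proves (d).

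### D.2 The Trajectory Stays Near the Initialization

Let $\Omega$ be the compact convex set of weights such that

$$
\|W-W_0\|\le16\|r(W_0)\|/\alpha
$$

and each vector $w_j^i$ is within $\sqrt m$ of its initial value. On $\Omega$, all these vectors have norm at most $C\sqrt m$.

The function $F$ is a sum of terms involving separate components $j$, so its second derivatives are block diagonal. Let $J_{i,j}$ denote the part of $J$ corresponding to $w_j^i$. By (b) and (c), on $\Omega$,

$$
\|J_{i,j}(W)\|_{\rm op}\le C\sqrt{\frac{\bar n}{km}},
\qquad
\|J(W)-J(W_0)\|_{\rm op}\le\frac{C\sqrt{\bar n}}{m\sqrt k}\|W-W_0\|\le Cc .
$$

For small $c$, it follows that $\|J(W)^\top z\|\ge\|z\|/8$ throughout $\Omega$.

Let $h$ be the step size, $r_t=r(W_t)$ and $G_t=\alpha J(W_t)^\top r_t$. The objective is smooth and $\Omega$ is compact. For sufficiently small $h$, a step from any $W_t\in\Omega$ therefore satisfies $\|r_{t+1}\|^2\le\|r_t\|^2-h\|G_t\|^2$. Since $\|G_t\|\ge\alpha\|r_t\|/8$, this gives

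$$
\|r_t\|-\|r_{t+1}\|\ge\frac{\alpha h}{16}\|G_t\|\ge\frac{\alpha^2h}{128}\|r_t\|.
$$

Suppose $W_0,\dots,W_t\in\Omega$. Summing these inequalities yields

$$
\sum_{l\le t}h\|G_l\|\le\frac{16\|r_0\|}\alpha,
\qquad
\sum_{l\le t}h\|r_l\|\le\frac{C\sqrt n}{\alpha^2}.
$$

The first bound controls the total displacement. By the second, each vector moves at most

$$
\frac{C\bar n}{\alpha\sqrt{km}}\le Cc\sqrt m\le\sqrt m.
$$

Hence $W_{t+1}\in\Omega$, and by induction the trajectory never leaves $\Omega$.

On $\Omega$, the Hessian of $X$ has operator norm at most $C/(m\sqrt k)$. Taylor's theorem and (c) give

$$
\alpha|X(W_t)|\le\frac C{\sqrt M}+C\sqrt{\frac nM}+\frac{Cn}{\alpha m\sqrt k}\le\frac\eta2
$$

for small $c$. Therefore $\|\alpha F(W_t)-T^*\|^2\ge1-2\alpha X(W_t)\ge1-\eta$. ∎

## Appendix E: Auxiliary Lemmas and Facts

**Lemma 6.** *Multiply tensors $B_1,\dots,B_j$ with named indices, and sum over some of the indices, each of which appears in at least two tensors. The result has norm at most $\prod_i\|B_i\|$.*

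*Proof.* For two tensors, Cauchy–Schwarz gives

$$
\sum_{a,b,c}\Big(\sum_sB_{a,c,s}B'_{b,c,s}\Big)^2
\le\sum_c\Big(\sum_{a,s}B_{a,c,s}^2\Big)\Big(\sum_{b,s}(B'_{b,c,s})^2\Big)
\le\|B\|^2\|B'\|^2 .
$$

In general, merge two tensors, summing only those summation indices that appear in no other tensor. The hypothesis is preserved, so induction applies. ∎

**Lemma 7.** *If $\mathcal Q(S)\ge1/2$, then $\mathcal P(S)\ge\frac14e^{-2\mathrm{KL}(\mathcal Q\|\mathcal P)}$.*

*Proof.* Data processing gives $\mathrm{KL}(\mathcal Q\|\mathcal P)\ge\mathcal Q(S)\log(1/\mathcal P(S))-\log2$. ∎

**Fact 1** (Carbery and Wright [4])**.** *There is an absolute constant $C$ such that every non-zero polynomial $f$ of degree at most $q\ge1$ in Gaussian variables satisfies, for all $t>0$,*

$$
\Pr\big(|f|\le t\,\mathbb E|f|\big)\le Cq\,t^{1/q}.
$$

**Fact 2** (Tomioka and Suzuki [21])**.** *A standard Gaussian tensor $G$ with dimensions $m_1,\dots,m_j$ satisfies, with probability at least $1-\beta$,*

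$$
\sup_{\|x_i\|=1}\langle G,x_1\otimes\dots\otimes x_j\rangle\le C_j\Big(\sum_im_i+\log(2/\beta)\Big)^{1/2},
$$

*where $C_j$ depends only on $j$.*

**Fact 3** (Gordon's inequality [10] with Gaussian concentration)**.** *Let $A_1,\dots,A_n$ be independent standard Gaussian vectors, let $\Gamma\succeq0$, and let $t\ge0$. With probability at least $1-e^{-t^2/2}$,*

$$
\min_{\|z\|=1}\Big\|\Gamma^{1/2}\sum_iz_iA_i\Big\|
\ge\sqrt{\operatorname{Tr}\Gamma-\|\Gamma\|_{\rm op}}-(\sqrt n+t)\sqrt{\|\Gamma\|_{\rm op}} .
$$
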